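\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hull}[2]{\langle #1\rangle_{#2}}

\title{On the Weight of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decidable tree logics that count at every node usually compare the number of nodes in a deep region with a constant only. Yet the invariant of weight-balanced trees compares two such numbers: the weights of sibling subtrees differ by a factor of at most $\Delta$. We study whether regular properties can be checked under this invariant. We show that for every real algebraic $\Delta\geq 2$, it is undecidable whether a regular tree language contains a $\Delta$-balanced tree. We then show that, assuming Schanuel's conjecture, any positive tolerance restores decidability. Given a monadic second-order sentence with tests on the weight ratios of siblings, a rational $\Delta$ and a tolerance, our algorithm either proves that there is no $\Delta$-balanced model, or builds a tree that is one up to the tolerance. The conjecture is needed only for termination. Under the same conjecture, the best balance compatible with a regular property is a computable real, and the monadic theory of $\Delta$-balanced trees is decidable for a dense set of computable $\Delta$.
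\end{abstract}

\section{Introduction}

Many invariants of tree structures are statements about numbers of nodes. In a weight-balanced tree \cite{NR}, for instance, every node satisfies
\[
\frac1\Delta\;\leq\;\frac{1+\text{count(left subtree)}}{1+\text{count(right subtree)}}\;\leq\;\Delta ,
\]
where $\Delta$ is a parameter. Two classical choices are $\Delta=1+\sqrt2$ and $\Delta=3$ \cite{NR,HY}.

Static analysis has to confront such an invariant with regular properties. Suppose that a program fails exactly on the trees in which some leaf is the sibling of a subtree with at least four leaves. These trees form a regular language, and it contains a $\Delta$-balanced tree if and only if $\Delta\geq4$. The program is therefore safe for $\Delta=3$. One would like a solver that carries out this reasoning for every regular property.

B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS} introduced a tree logic that counts along deep paths, and their conclusion points to the verification of linked data structures as an application. Their logic compares counts with constants only, so it cannot state the invariant above. They explain why: unrestricted comparisons between counts are undecidable, and the decidable logics that allow comparisons count only children. They see little hope of moving this boundary.

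Weight balance lies between these two cases. It compares deep counts, but in a single fixed way, and it ignores labels. Its counterpart for heights, the AVL condition, can be combined with regular properties without losing decidability \cite{HIV,CG}.

In this paper we show that weights behave differently from heights: the invariant alone makes regular properties undecidable. We also show that, under a standard conjecture of number theory, this is entirely due to exact thresholds. Comparisons between the weights of siblings in balanced trees become decidable once an arbitrarily small relative error is accepted in the thresholds. The counts themselves remain exact.

\paragraph{Contributions}
\begin{itemize}
\item For real algebraic $\Delta\geq1$, the monadic second-order (MSO) theory of $\Delta$-balanced trees is decidable if and only if $\Delta<2$ (Theorem~\ref{thm:undec}). This result is unconditional.
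\item We give a satisfiability algorithm, up to any prescribed tolerance, for MSO with ratio tests over $\Delta$-balanced trees, where $\Delta$ is rational (Theorem~\ref{thm:main}). Its answers are always correct. It terminates under a consequence of Schanuel's conjecture, called (H) below. We give no bound on its running time.
\item Under (H), the optimal balance of a satisfiable MSO sentence can be computed to any precision. Moreover, every interval of parameters contains a computable $\Delta$ for which the exact theory is decidable (Corollary~\ref{cor:dense}).
\item Some number theory is unavoidable: any terminating algorithm for the problem with tolerance decides whether a sum $\sum n_j/\log b_j$ vanishes (Proposition~\ref{prop:hard}).
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:logic} defines the logic and its automata. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:algo} presents the algorithm and its proofs, and Section~\ref{sec:app} draws consequences. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

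\section{A Tree Logic with Ratios}\label{sec:logic}

\subsection{Trees}

Trees are finite, ordered and labeled over a finite alphabet, and each inner node has two children. The \emph{weight} of a node is the number of leaves of its subtree. The \emph{ratio} $r(x)$ of an inner node $x$ is the weight of its left child divided by that of its right child. A tree is \emph{$\Delta$-balanced} if all its ratios lie in $[1/\Delta,\Delta]$. These are the BB$[\alpha]$ trees of \cite{NR}, with $\alpha=1/(1+\Delta)$.

The binary trees of \cite{BGLS} take this form when missing successors are replaced by dummy leaves. The weight of a subtree is then one more than its number of original nodes, as in the introduction.

\subsection{Formulas}

A \emph{ratio sentence} is an MSO sentence over trees that may also use atoms $r(x)\leq c$ and $r(x)\geq c$, where $c$ is a positive rational. These atoms are false at leaves. They may occur under any quantifiers and negations. The logic of \cite{BGLS} defines only regular properties, so it is already contained in plain MSO.

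Fix $\Delta$ and a tolerance $\eta>0$. An \emph{$\eta$-model} of $\varphi$ is a $\Delta e^\eta$-balanced tree in which $\varphi$ holds for some assignment of truth values to the ratio atoms at each node. For an atom with threshold $c$, this assignment may be wrong only at inner nodes whose ratio lies in $[ce^{-\eta},ce^{\eta}]$.

\subsection{Automata}

A \emph{ratio automaton} has a finite set $Q$ of states, a set $Q_0$ of leaf states, a set of final states, and finitely many rules $(q,p,p',J)$. The \emph{guard} $J=[a,b]$ has rational endpoints $0<a\leq b<\infty$. For $s\geq0$ we write $J^s=[ae^{-s},be^{s}]$.

An \emph{$s$-run} assigns states to the nodes of a tree, with leaves in $Q_0$. An inner node in state $q$ with children in states $p,p'$ must have its ratio in $J^s$, for some rule $(q,p,p',J)$. The run is \emph{accepting} if the state of the root is final. Labels can be stored in the states, so we omit them.

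\begin{lemma}\label{lem:aut}
From a ratio sentence $\varphi$ and a rational $\Delta\geq1$ one can compute a ratio automaton with the following properties. Every $\Delta$-balanced model of $\varphi$ has an accepting $0$-run, and every accepting $\eta$-run yields an $\eta$-model of $\varphi$.
\end{lemma}

\begin{proof}
Treat the ratio atoms as additional labels, false at leaves, and translate $\varphi$ into a tree automaton \cite{TW}. For a transition at an inner node, the ratios in $[1/\Delta,\Delta]$ that agree with its additional labels form an interval. Delete the transition if this interval is empty. Otherwise use its closure as the guard.
\end{proof}

\section{Undecidability}\label{sec:undec}

We simulate a counter machine. A subtree that represents time $t$ has weight of order $\beta^t$, and the counters are stored in small deviations of this weight. Balance plays two roles. At every node it prevents the combination of different times. At nodes whose ratio is almost exactly $\Delta$, it tests the sign of a deviation. Values never need to be copied: the machine is deterministic, so disjoint subtrees recompute the same counters.

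\subsection{Patterns}

Fix a real algebraic $\Delta\geq2$, and let $\OO\subset\mathbb R$ be the ring of integers of $\mathbb Q(\Delta)$. Write $\|\theta\|$ for the largest modulus of $\theta$ under the embeddings of this field into $\mathbb C$ other than the identity. If $\Delta$ is rational, then $\OO=\mathbb Z$ and $\|\theta\|=0$. Every real number field is generated by a Pisot number, so there is $\beta_0\in\OO$ with $\beta_0>1$ and $\|\beta_0\|<1$.

\begin{lemma}\label{lem:pattern}
There are a finite nonempty set $\Theta\subset\OO$ of positive numbers and a number $\beta\in\OO$, with $\beta>4\Delta^2$ and $\|\beta\|<1$, such that each $\theta\in\Theta$ has a \emph{pattern}. This is a tree whose nodes have positive \emph{types} in $\OO$, where:
\begin{enumerate}
\item the root has type $\beta\theta$, the leaves have types in $\Theta$, and the type of an inner node is the sum of the types of its children;
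\item at one inner node, the \emph{test node}, the left type is $\Delta$ times the right type, and at least three leaves are not below this node;
\item at every other inner node, the ratio of the two types is strictly between $1/2$ and $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the integer $B\geq1$ bound $|e|$ and $\|e\|$ on a set of representatives $e$ of $\OO/2\OO$. Writing $\theta=2\theta'+e$ splits $\theta$ into two \emph{halves}, $\theta'$ and $\theta'+e$. Each half $h$ satisfies $|h-\theta/2|\leq B/2$ and $\|h\|\leq\|\theta\|/2+B/2$.

Call $\theta$ \emph{tame} if $\theta\geq10B$ and $\|\theta\|\leq\theta+2B$. Let $\Theta$ consist of the tame $\theta\leq21B$. This set contains $10B$, and it is finite because all conjugates of its elements are bounded. The halves of a tame $\theta>21B$ are tame, and their ratio is at most $1.1$. Repeated halving thus expands every tame number into a tree with leaves in $\Theta$ whose inner nodes satisfy~(3).

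Choose $\xi$ such that $\xi$ and $\Delta\xi$ are tame elements of $\OO$, and $g=(1+\Delta)\xi$ satisfies $\|g\|\leq g/10$. A denominator of $\Delta$ times a high power of $\beta_0$ will do. The test node has type $g$, and its children are the expansions of $\Delta\xi$ and $\xi$. Let $\beta$ be a power of $\beta_0$ with $\beta>4\Delta^2\geq16$ and $\beta\theta\geq12g$ for all $\theta\in\Theta$.

Consecutive terms of $4,5,8,10,16,20,\ldots$ have ratio at most $8/5$. Given $\theta\in\Theta$, some term $k$ therefore satisfies $\beta\theta/3<kg<2\beta\theta/3$. Go up from the test node to a node of type $kg$ by doublings, using the sum $2g+3g$ once if necessary. The siblings along this path are multiples of $g$, so they are tame and we expand them. Finally, add a sibling of type $\beta\theta-kg$ and expand it. It is tame, since it exceeds $\beta\theta/3$ and $\|\beta\theta-kg\|\leq2\theta+\beta\theta/10\leq\beta\theta/3$.
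\end{proof}

For a large integer $n_0$, put $N_t(\theta)=\operatorname{Tr}(\theta\beta^{n_0+t})$, where $\operatorname{Tr}$ is the trace from $\mathbb Q(\Delta)$ to $\mathbb Q$. This is an integer, it is additive in $\theta$, and $N_t(\beta\theta)=N_{t+1}(\theta)$. Since $\|\beta\|<1$, there is a constant $E$, independent of $n_0$ and $t$, such that
\[
|N_t(\theta)-\theta\beta^{n_0+t}|\leq E
\]
for all $\theta$ in $\Theta$ or in a pattern. Fix an integer $\Gamma>(1+\Delta)E$.

\subsection{Simulation}

Consider a deterministic two-counter machine. Each non-halting control state tests one counter for zero. The outcome selects the next state and an update in $\{-1,0,1\}^2$, and counters never become negative. Let $s(t)$ and $c(t)$ be the state and the counters at time $t$, with $c(0)=(0,0)$. Halting is undecidable \cite{Minsky}.

A \emph{form} is one of the functions $0,\ \pm2,\ \pm(2c_1-1),\ \pm(2c_2-1)$ of the counters. We build an ordinary tree automaton, without guards. Its main states are the triples $[\theta,s,e]$, where $\theta\in\Theta$, $s$ is a control state and $e$ is a form. Using auxiliary states, it implements two kinds of rules.

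\emph{Initial rules.} The state $[\theta,s(0),e]$ is given to one fixed $2$-balanced tree of weight $N_0(\theta)+\Gamma e(0,0)$. Such a tree is obtained by repeatedly splitting the weight as evenly as possible.

\emph{Transition rules.} Let $s$ test counter $i$. Consider one of the two outcomes, with next state $s'$. Put $z=2c_i-1$ for the outcome ``zero'', and $z=1-2c_i$ for the other one. The value of $z$ is odd, and it is negative exactly when the outcome is the correct one. The update changes a form $e$ by a constant $e'\in\{0,\pm2\}$.

In the pattern of $\theta$, attach the form $z$ to one leaf of the left subtree of the test node. Attach $-z$, $e$ and $e'$ to three leaves that are not below the test node, and $0$ to all other leaves. The state $[\theta,s',e]$ is given to every tree obtained by replacing each leaf, of type $\theta'$ and form $e''$, by a tree in state $[\theta',s,e'']$.

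\begin{lemma}\label{lem:sim}
The following holds for a large enough $n_0$ that does not depend on the machine. The weights of the $\Delta$-balanced trees in state $[\theta,s,e]$ are exactly the numbers $N_t(\theta)+\Gamma e(c(t))$ with $s(t)=s$.
\end{lemma}

\begin{proof}
Consider a node of type $\theta'$ in a transition rule, and let $\bar e$ be the sum of the forms at the leaves of its subtree. Define its \emph{weight at time $t$} as $N_t(\theta')+\Gamma\bar e(c(t))$. These weights are additive along the pattern. The counters are at most $t$, so the quotient of this weight by $\theta'\beta^{n_0+t}$ tends to $1$ as $n_0\to\infty$, uniformly in $t$ and in the machine. For large $n_0$, two siblings in a pattern therefore behave as follows.
\begin{itemize}
\item If their weights are taken at different times, one exceeds the other by a factor of at least $\beta/(2\Delta)>\Delta$.
\item If they are taken at the same time and the parent is not the test node, their ratio lies in $[1/2,2]$.
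\item If they are taken at the same time $t$ and the parent is the test node, their ratio is at least $1$. The left weight minus $\Delta$ times the right weight differs from $\Gamma z(c(t))$ by at most $(1+\Delta)E<\Gamma$. So the test node is balanced exactly when the outcome is correct at time $t$.
\end{itemize}

We first show, by induction on a balanced tree, that its weight is of the stated kind. This is clear for initial rules. For a transition rule, each substituted tree has the weight of its leaf at some time when the control state is $s$. Going up the pattern, the first point shows that all these times are equal, say to $t$. By the third point the outcome is correct, so $s'=s(t+1)$. The total weight is
\[
N_t(\beta\theta)+\Gamma\bigl(e(c(t))+e'\bigr)=N_{t+1}(\theta)+\Gamma e(c(t+1)).
\]
The converse follows by induction on $t$, using the correct outcome and the last two points.
\end{proof}

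\begin{theorem}[Undecidability]\label{thm:undec}
Let $\Delta\geq1$ be a real algebraic number. It is decidable whether a regular tree language contains a $\Delta$-balanced tree if and only if $\Delta<2$.
\end{theorem}

\begin{proof}
For $\Delta\geq2$, declare $[\theta,s,e]$ final when $s$ is halting, and apply Lemma~\ref{lem:sim}. For $\Delta<2$, an induction shows that every balanced tree is perfect, since two powers of $2$ with ratio below $2$ are equal. The set of states reachable on perfect trees of height $k+1$ is determined by the set for height $k$. It suffices to compute these sets until one repeats.
\end{proof}

A run can be written in the labels and checked locally. Undecidability thus holds already for first-order logic on labeled $\Delta$-balanced trees, and for the logic of \cite{BGLS} on these trees without any counting operator.

\section{Satisfiability Algorithm}\label{sec:algo}

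We fix a ratio automaton and a rational $\eta\in(0,1]$. We want either to find an accepting $\eta$-run or to prove that there is no accepting $0$-run.

\subsection{Overview}

The algorithm searches in parallel for an $\eta$-run and for a certificate of emptiness. A certificate is an inductive invariant made of intervals of weights. The ends of these intervals lie on finitely many geometric progressions.

The difficulty is to show that certificates exist. The ends of the intervals have to be rounded, and rounding errors add up over the unbounded height of a tree. A fine grid alone is therefore not enough. We start from an invariant that need not be computable, and we study how the ends of its intervals produce one another. Every deep derivation among them meets an end that follows a geometric progression with algebraic ratio (Lemma~\ref{lem:meet}). The derivations that sustain such ends involve only progressions with a common ratio (Lemma~\ref{lem:rigid}). On these progressions we compute exactly. Everywhere else, a small shift of the ends absorbs the rounding (Lemma~\ref{lem:shift}).

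\subsection{Preliminaries}

We use the following hypothesis.
\begin{quote}
\textbf{(H)} If $\lambda_1,\dots,\lambda_m>1$ are real algebraic and pairwise multiplicatively independent, then $1/\log\lambda_1,\dots,1/\log\lambda_m$ are linearly independent over $\mathbb Q$.
\end{quote}
Schanuel's conjecture implies (H). Under the conjecture, the numbers $\log\lambda_i$ are pairwise non-proportional rational linear forms in algebraically independent numbers. The reciprocals of such forms are linearly independent as rational functions.

By Kronecker's theorem, (H) has two consequences. The points $(\tau\bmod\log\lambda_i)_i$ with $\tau\geq0$ are dense in the product of the $m$ circles. For each $i$, the positive multiples of $\log\lambda_i$ are dense in the product of the other $m-1$ circles.

A \emph{point} is a pair $x=(q,w)$ of a state and a real weight $w(x)=w>0$. We write $tx=(q,tw)$. The distance $\dist(x,y)$ is $|\log(w(x)/w(y))|$ if the states agree, and infinite otherwise. Distances between weights and lengths of intervals are also logarithmic. A set is \emph{$\delta$-separated} if its points are at mutual distance at least $\delta$.

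A triple $(x;y,z)$ of points is an \emph{$s$-step} if $w(x)=w(y)+w(z)$, and $w(y)/w(z)\in J^s$ for a rule with the states of $x,y,z$ and guard $J$. An \emph{$s$-derivation} is a finite or infinite binary tree labeled by points, in which each inner node forms an $s$-step with its two children. A \emph{derivation} is a $0$-derivation. The \emph{share} of a node in an ancestor is the quotient of their weights. Guards are compact, so there is a rational $\rho\in(0,1/2]$ such that both children have share at least $\rho$ in every $1$-step.

A set of points is \emph{$s$-closed} if, for every $s$-step $(x;y,z)$, it contains $x$ whenever it contains $y$ and $z$. Let $\Reach_s$ be the least $s$-closed set containing $Q_0\times\{1\}$. An accepting $s$-run exists exactly when a final state occurs in $\Reach_s$.

\begin{lemma}\label{lem:move}
In a finite $s$-derivation, multiply the weight of each leaf $j$ by $e^{u_j}$, where $|u_j|\leq\xi\leq1$, and recompute the other weights. The result is an $(s+2\xi)$-derivation. If $\pi_j$ is the share of leaf $j$ in the root, then the root is multiplied by $e^u=\sum_j\pi_je^{u_j}$, and
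\[
|u|\leq\min\Bigl(\xi,\;2\sum_j\pi_j|u_j|\Bigr).
\]
\end{lemma}

\begin{proof}
Each node is multiplied by an average of the numbers $e^{u_j}$, so it moves by at most $\xi$. Moreover $\sum\pi_ju_j\leq u\leq\sum\pi_j(e^{u_j}-1)\leq2\sum\pi_j|u_j|$.
\end{proof}

\subsection{The Algorithm}

A \emph{ruler} consists of pairwise multiplicatively independent real algebraic numbers $\Lambda_1,\dots,\Lambda_m>1$, where $m\geq1$, and nonempty sets $G_1,\dots,G_m$ of \emph{marks}. Each $G_i$ is a finite union of progressions $\{a\Lambda_i^k:k\in\mathbb Z\}$ with $a>0$ algebraic.

Given also an integer $K\geq1$, a \emph{cell} is a closed interval between two consecutive marks of $\bigcup_iG_i$ that meets $[K,\infty)$. For a compact interval $A$, let $\hull Ai$ be the least interval that contains $A$ and has its ends in $G_i$. For cells $A$ and $B$, put
\[
A\oplus B=\bigcap_{i}\hull{\,\hull Ai+\hull Bi\,}{i}.
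\]
This interval contains $A+B$, and its ends are marks. The cells $A,B$ \emph{fit} a guard $J$ if $a/b\in J$ for some $a\in\hull A1$ and $b\in\hull B1$.

A \emph{certificate} is a family $(X_q)_{q\in Q}$ of sets of cells such that:
\begin{enumerate}
\item[(C1)] if $(q,w)\in\Reach_0$ and $K\leq w\leq K/\rho$, then $w$ lies in a cell of $X_q$;
\item[(C2)] if $(q,p,p',J)$ is a rule, and $A\in X_p$ and $B\in X_{p'}$ fit $J$, then every cell contained in $A\oplus B$ belongs to $X_q$;
\item[(C3)] if $q$ is final, then $X_q$ is empty and $\Reach_0$ has no point $(q,w)$ with $w\leq K$.
\end{enumerate}

To test for a certificate we follow the use of order words by Berth\'e et al.\ \cite{BKNOVW}. We need a theorem of Sem\"enov \cite{Sem,MSU}. An infinite word is \emph{uniformly recurrent} if, for each of its factors, there is a bound $L$ such that the factor occurs in every block of length $L$. The theorem states that one algorithm decides the MSO theory of every such word, given subroutines for its letters and for these bounds.

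\begin{lemma}\label{lem:check}
There is a procedure that, given a ruler and $K$, tells whether a certificate exists. Its answers are correct, and it terminates if \textup{(H)} holds.
\end{lemma}

\begin{proof}
List the marks in increasing order, starting low enough that each $G_i$ has a listed mark below all cells. Label each mark by the progressions that contain it. This gives a computable infinite word, and cells correspond to its positions from some point on.

The existence of a certificate is an MSO property of this word. Conditions (C1) and (C3) need only a finite computable part of $\Reach_0$. For (C2), whether a cell $C$ lies in $\hull{\hull Ai+\hull Bi}{i}$ depends only on $\hull Ai$, $\hull Bi$ and $\hull Ci$, and is invariant under scaling by $\Lambda_i$. If $A,B$ fit a guard and the containment holds, these three intervals are a bounded number of marks apart. The relation is thus given by a finite computable table. The same is true of fitting.

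Two progressions with independent ratios share at most one mark. It can be computed, because the multiplicative relations among algebraic numbers are computable \cite{Masser}. Removing a finite prefix, which is harmless for MSO, we may assume that no listed mark lies in two of the sets $G_i$.

Take an occurrence of a factor. Compute $\xi>0$ such that its marks are at distance at least $\xi$ from all other marks, including each other. Suppose that $t\geq1$ is within $\xi/3$ of a power of each $\Lambda_i$. Multiplying each $G_i$ by the corresponding power maps the occurrence to another one. Such values of $\log t$ come with bounded gaps, as for any flow by translations on a torus. So the word is uniformly recurrent.

To compute a bound, search for a finite segment of the flow $(\tau\bmod\log\Lambda_i)_i$ that is $\xi/4$-dense in the whole torus. Every segment of the same length then contains a suitable $\log t$. A bound found in this way is valid, and under (H) the search succeeds.
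\end{proof}

The algorithm interleaves two searches.
\begin{enumerate}
\item Enumerate trees with assignments of states. On finding an accepting $\eta$-run, return it.
\item Run the procedure of Lemma~\ref{lem:check} on all rulers and all $K$. On learning that a certificate exists, return ``no accepting $0$-run''.
\end{enumerate}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If a certificate exists, then there is no accepting $0$-run.
\end{theorem}

\begin{proof}
We show by induction on $w$ that if $(q,w)\in\Reach_0$ and $w\geq K$, then $w$ lies in a cell of $X_q$. For $w\leq K/\rho$ this is (C1). Otherwise $(q,w)$ comes from a $0$-step whose children are in $\Reach_0$ and have weight at least $K$. By induction they lie in cells $A,B$ of the certificate. These cells fit the guard, and $w\in A\oplus B$, so (C2) applies. We conclude by (C3).
\end{proof}

\subsection{Completeness}

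Throughout this subsection we assume (H), and we assume that there is no accepting $\eta$-run. We construct a certificate. The construction does not have to be effective. Put $\delta=\eta/10$ and $\eps=\delta/100$.

\paragraph{A thick invariant}
Let $T_0$ be the closed $\delta$-neighborhood of $\Reach_\eta$. It is $8\delta$-closed by Lemma~\ref{lem:move}. Let $T$ be obtained from $T_0$ by filling all gaps of length less than $\delta$.

The set $T$ is $6\delta$-closed. To see this, take a $6\delta$-step whose children are in $T$. Move both children down to the nearest points of $T_0$, and separately move both up. The two resulting roots lie in $T_0$. They are less than $\delta$ apart, and they enclose the original root.

No final state occurs in $T$. Its components are closed intervals of length at least $2\delta$, and its gaps have length at least $\delta$. Let $R$ be the set of right endpoints of its components. Then $R$ is $3\delta$-separated, and
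\begin{equation}\label{eq:gap}
x\in R,\quad 0<u<\delta\quad\Longrightarrow\quad e^ux\notin T.
\end{equation}
We analyze right endpoints in detail, and indicate afterwards what changes for left endpoints.

A \emph{view} $\omega$ is a sequence $t_n\to\infty$ with two properties. First, $T/t_n$ converges locally to a closed set $T^\omega$. Second, $\log t_n$ converges modulo $\log\lambda$ for every real algebraic $\lambda>1$. By a diagonal argument, every sequence tending to infinity has a subsequence that is a view. The set $T^\omega$ is $5\delta$-closed. Components and gaps cannot vanish in the limit, so $R/t_n$ converges to the set $R^\omega$ of right endpoints of $T^\omega$. This set is $3\delta$-separated, and \eqref{eq:gap} holds for $R^\omega$ and $T^\omega$.

For a real algebraic $\lambda>1$, define
\[
P_\lambda=\{x:\dist(\lambda^kx,T)\to0\},\qquad W_\lambda=\{x:\dist(\lambda^kx,R)\to0\},
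\]
where $k\to\infty$. Both sets are closed and invariant under scaling by $\lambda$. The set $W_\lambda$ is $3\delta$-separated, so it is a finite union of progressions of ratio $\lambda$. It is contained in $W_{\lambda^j}$ for $j\geq1$.

If $\lambda$ and $\lambda'$ are multiplicatively independent, then no state occurs in both $W_\lambda$ and $W_{\lambda'}$. Indeed, the numbers $k\log\lambda-k'\log\lambda'$ with $k,k'$ large are dense in $\mathbb R$. A common state would give two points of $R$ at distance close to $\delta$.

If $X$ is closed and $\lambda X=X$, then in each view $X/t_n$ converges to a scaled copy $X^\omega$ of $X$. We have $P_\lambda^\omega\subseteq T^\omega$ and $W_\lambda^\omega\subseteq R^\omega$. After scaling all limit sets by a common factor, we may assume that a given view consists of powers of $\lambda$. In that case $X^\omega=X$.

\paragraph{Clocks}
A \emph{clock} of rate $\lambda>1$ consists of distinct points $u_1,\dots,u_n$ and, for each $i$, a finite $2\eps$-derivation with root $\lambda u_i$ whose set of leaf labels is $\{u_1,\dots,u_n\}$. Let $M_{ij}$ be the number of leaves labeled $u_j$ in the $i$th derivation. Identifying tuples of points with their vectors of weights, we have $Mu=\lambda u$. So $\lambda$ is the Perron root of a positive integer matrix.

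\begin{lemma}\label{lem:clock}
There are an integer $D_0$ and a finite set $\mathcal L$ of real algebraic numbers, depending only on $Q,\rho,\delta$, with the following property. Consider a complete derivation of depth $D_0$ whose labels form a $\delta$-separated set. Then there is a clock with rate in $\mathcal L$, each of whose points is within $\eps$ of a label.
\end{lemma}

\begin{proof}
We first fix constants. Let $\bar n$ bound the size of a $\delta$-separated subset of $Q\times[\rho,1]$. For $d\geq0$, choose $\eps_d\in(0,\eps)$ with
\[
\bigl(1+(1-\rho^{d+1})\eps\bigr)e^{2\eps_d}\leq1+\eps .
\]
By the pigeonhole principle there is $g(d)>d$ with this property: every sequence of $g(d)+1$ such subsets has two members, more than $d$ places apart, that match bijectively within $\eps_d$. Put $d_0=0$, $d_n=g(d_{n-1})$ and $L=d_{\bar n}$. Choose $D_0$ with $(1-\rho)^{D_0}\leq\rho^L$.

Scale the derivation so that its root has weight $1$. Every label of weight greater than $\rho^L$ occurs at an inner node. Choose one step of the derivation for each such label, and unfold these choices from the root. This introduces no new label, and now equal labels have equal subtrees. For $0\leq k\leq L$, let \emph{level $k$} consist of the first node of weight at most $\rho^k$ on each branch. Its weights lie in $(\rho^{k+1},\rho^k]$, so it has at most $\bar n$ labels.

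Let $n$ be least such that some node $x$ on a level $k_0\leq L-d_n$ has the following property: on each of the levels $k_0,\dots,k_0+d_n$, the subtree of $x$ has at most $n$ labels. The root shows that $n\leq\bar n$, and clearly $n\geq1$. Put $d=d_{n-1}$, and work in the subtree of $x$.

Choose two of these levels $k<l$, with $l-k>d$, whose sets of labels match after scaling. Write these sets as $\{x_i\}$ and $\{v_i\}$, so that $\dist(x_i,\kappa v_i)\leq\eps_d$, where $\kappa=\rho^{k-l}\geq2$. By minimality of $n$, the subtree of each $x_i$ has at least $n$ labels on some level between $k$ and $k+d$. So it has all the labels of that level. Since equal labels have equal subtrees, it also has all the labels of levels $k+d$ and $l$.

Let $M_{ij}$ count the nodes of level $l$ below $x_i$ that are labeled $v_j$. Then $M$ is positive and $(Mv)_i=w(x_i)$. Fix one label of level $k+d$. It occurs below every $x_i$, with share at least $\rho^{d+1}$.

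Now multiply the points $v_j$ by factors in $[1,1+\eps]$. Each $x_i$ is multiplied by an average of these factors, and a part of mass $\rho^{d+1}$ of this average is the same for all $i$. The averages therefore differ by a ratio of at most $1+(1-\rho^{d+1})\eps$. By the choice of $\eps_d$, the matrix $M$ preserves the cone
\[
\{\,y>0:\ \max_j(y_j/v_j)\leq(1+\eps)\min_j(y_j/v_j)\,\}.
\]
This cone thus contains the Perron vector $u$ of $M$, which we scale to lie within $\eps$ of $v$. The Perron root is at least $\kappa e^{-\eps_d}>1$. Moving the leaves $v_j$ to $u_j$ gives a clock, by Lemma~\ref{lem:move}. Finally, $M$ has at most $\bar n$ rows and its entries are at most $\rho^{-L-1}$, so only finitely many rates arise.
\end{proof}

Replace multiplicatively dependent members of $\mathcal L\cup\{2\}$ by a common power. This gives pairwise independent numbers $\lambda_1,\dots,\lambda_m$, such that every member of $\mathcal L$ has a power among them. Put $W_i=W_{\lambda_i}$ and $W=\bigcup_iW_i$.

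\begin{lemma}\label{lem:meet}
In every view $\omega$, every complete derivation of depth $D_0$ with labels in $R^\omega$ has a label in $W^\omega$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:clock} gives labels $v_j$ and a clock $u$ within $\eps$ of them, with rate $\lambda$ and matrix $M$. We may assume that $\omega$ consists of powers of $\lambda$. Let $\ell$ be the positive left Perron vector with $\ell\cdot u=1$. Consider the closed set
\[
C=\{c>0: cu_j\in P_\lambda\text{ for all }j\}.
\]

\emph{Claim.} Let $\omega'$ be any view consisting of powers of $\lambda$. If points $y_j\in T^{\omega'}$ are within $3\eps$ of $u_j$, then $\ell\cdot y\in C$.

Indeed, $y$ is a limit of tuples $y'$ that are within $4\eps$ of $u$ and have a multiple $\lambda^ky'$ in $T$. Apply Lemma~\ref{lem:move} to scaled copies of the derivations of the clock. By induction on $n$, the tuple $\lambda^kM^ny'$ lies in $T$ and is within $4\eps$ of $\lambda^{k+n}u$. Since $M^ny'/\lambda^n\to(\ell\cdot y')u$, we get $\ell\cdot y'\in C$. The claim follows because $C$ is closed.

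By the claim, $C$ contains $\ell\cdot v\in[e^{-\eps},e^\eps]$. It does not contain $e^{2\eps}$, because $P_\lambda\subseteq T^\omega$ and $e^{2\eps}u_1$ lies in the gap after $v_1$. Let $c$ be the largest element of $C$ below $e^{2\eps}$.

Suppose that $cu_1\notin W_\lambda$. Then $cu_1\notin R^{\omega'}$ for some view $\omega'$ consisting of powers of $\lambda$. All the points $cu_j$ lie in $T^{\omega'}$, and $cu_1$ can be increased by an arbitrarily small amount inside $T^{\omega'}$. The claim gives elements of $C$ just above $c$, a contradiction. Hence $cu_1\in W_\lambda\subseteq R^\omega$. This point is within $3\eps$ of $v_1\in R^\omega$, so it equals $v_1$.
\end{proof}

\paragraph{Rigidity}
We next show that a progression of endpoints can be sustained only by progressions with a common ratio.

\begin{lemma}\label{lem:rigid}
Each $\lambda_i$ has a power $\Lambda_i$ with the following property. In any view $\omega$, consider a finite or infinite derivation with labels in $R^\omega$, root in $W_i^\omega$ and leaves in $W^\omega$. Then all its labels lie in $W^\omega_{\Lambda_i}$, and all its leaves lie in $W_i^\omega$.
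\end{lemma}

\begin{proof}
Cut the derivation at the nodes labeled in $W^\omega$, and treat the pieces from the top down. We may thus assume that no inner node other than the root $x$ is labeled in $W^\omega$. By Lemma~\ref{lem:meet}, every node then has a leaf at most $D_0+1$ steps below it. Hence the total share of the descendants $j$ steps below a node decays exponentially in $j$, at a rate that does not depend on the derivation.

For $0<a<w(x)$, let $F(a)$ be the finite set of nodes of weight at most $a$ whose parent has weight greater than $a$. Their weights lie in $(\rho a,a]$. For any fixed node, the total share of its descendants in $F(a)$ tends to $0$ with $a$. There is also a power $\mu>1/\rho$ of $\lambda_i$, independent of the derivation, such that this share is at most $1/8$ for every node of weight greater than $\rho\mu a$.

Say that $\kappa a$ \emph{covers} $a$ if, for each label $y$ of $F(a)$, the point $\kappa y$ is within $\eps$ of a label of $F(\kappa a)$. Divide $Q\times[\rho,1]$ into finitely many pieces of length at most $\eps$, and let $N$ be the number of sets of pieces. Among any $N+1$ thresholds $a$, two have sets $F(a)/a$ that meet the same pieces. The larger of the two covers the smaller. Put $\Lambda_i=\mu^{N!}$.

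\emph{Step 1: all leaves lie in $W_i^\omega$.} Suppose that some leaf, of share $\pi$ in the root, lies in $W_h^\omega$ with $h\neq i$. By (H), there is a power $\nu>1$ of $\lambda_i$ such that, for every $j\neq i$, the number $\nu e^{u_j}$ is a power of $\lambda_j$ for some $u_j\in(0,\eps/N)$. There are arbitrarily small $a$ such that $\nu^ka$ covers $a$ for some $k\in\{1,\dots,N\}$.

Truncate the derivation at $F(a)$ and scale it by $\nu^k$. Move the nodes of $F(a)$ to nearby labels of $F(\nu^ka)$. Multiply each remaining leaf that came from $W_j^\omega$, with $j\neq i$, by $e^{ku_j}$. This returns it to $W_j^\omega$. The leaves from $W_i^\omega$ need no move. All leaves are now in $T^\omega$, and none has moved by more than $\eps$. So the new root $e^u\nu^kx$ lies in $T^\omega$, where $|u|\leq\eps$ and
\[
e^u\geq1+\pi(e^{u_h}-1)-\eps\cdot(\text{share of }F(a)).
\]
For small $a$ this gives $u>0$. As $\nu^kx\in W_i^\omega\subseteq R^\omega$, it contradicts \eqref{eq:gap}.

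\emph{Step 2: all labels lie in $P^\omega_{\Lambda_i}$.} Assume from now on that $\omega$ consists of powers of $\Lambda_i$. There are arbitrarily small $a$ such that $\kappa a$ covers $a$ for some $\kappa=\mu^k$ with $1\leq k\leq N$. Fix such $a$ and $\kappa$, and note that $\Lambda_i$ is a power of $\kappa$. For a power $t$ of $\kappa$, let $E(t)$ be the maximum of $\dist(ty,T)$ over the labels $y$ of $F(\kappa a)$, or $0$ if there are none. These labels lie in $T^\omega$, so $E(t)\leq\eps$ for arbitrarily large $t$.

Suppose that $E(t)\leq\eps$. By covering, $\kappa ty$ is within $2\eps$ of $T$ for every label $y$ of $F(a)$. The finitely many leaves of weight greater than $a$ lie in $W_i$, so their multiples by $\kappa t$ are within $o(1)$ of $T$ as $t\to\infty$. Take the subtree of a node of $F(\kappa a)$, truncate it at $F(a)$, scale it by $\kappa t$, and move its leaves into $T$. Lemma~\ref{lem:move} gives
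\[
E(\kappa t)\leq2\bigl(2\eps/8+o(1)\bigr)\leq\eps
\]
when $t$ is large. By induction, $E(t)\leq\eps$ for all large powers $t$ of $\kappa$.

The same computation applies to any node $y$ of weight greater than $a$. It gives
\[
\limsup_{n\to\infty}\dist(\Lambda_i^ny,T)\leq4\eps\cdot(\text{share of }F(a)\text{ in }y).
\]
Letting $a\to0$, we obtain $y\in P_{\Lambda_i}$.

\emph{Step 3: all labels lie in $W_{\Lambda_i}$.} Let $\omega'$ be any view consisting of powers of $\Lambda_i$. All labels lie in $T^{\omega'}$ by Step~2, and the root lies in $R^{\omega'}$. If a label $y$ were not in $R^{\omega'}$, we could increase it slightly inside $T^{\omega'}$. Recomputing the weights on the path from $y$ to the root would then contradict \eqref{eq:gap}. So $y\in R^{\omega'}$ for every such view, which means that $y\in W_{\Lambda_i}$.
\end{proof}

Let $V_i$ be the set of all labels of derivations that have their labels in $W_{\Lambda_i}$ and their root and leaves in $W_i$. Then $W_i\subseteq V_i\subseteq W_{\Lambda_i}$, and $V_i$ is a finite union of progressions of ratio $\Lambda_i$. Put $V=\bigcup_iV_i$. Different sets $V_i$ use different states, so $V$ is $3\delta$-separated.

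\begin{lemma}\label{lem:closed}
If a derivation has its labels in $R^\omega$, its root in $V_i^\omega$ and its leaves in $V^\omega$, then all its labels lie in $V_i^\omega$.
\end{lemma}

\begin{proof}
By definition of $V$, each leaf is the root of a derivation with labels in $R^\omega$ and leaves in $W^\omega$. Graft these derivations at the leaves. Then substitute the result into a derivation witnessing that the root belongs to $V_i^\omega$. Lemma~\ref{lem:rigid} applies to the whole, which therefore witnesses that all its labels belong to $V_i^\omega$.
\end{proof}

\paragraph{Back to finite weights}
Call $x\in R$ \emph{anchored} if it is within $\delta$ of a point $\hat x\in V$. This point is unique, and $\dist(x,\hat x)\to0$ as $w(x)\to\infty$.

A \emph{$\gamma$-triple} is a triple $(x;y,z)$ of points of $R$ that is within $\gamma$ of a $0$-step in each coordinate. Let $\gamma\leq\eps$. Then $y$ and $z$ produce a point of $T$ within $2\gamma$ of $x$, and \eqref{eq:gap} gives
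\begin{equation}\label{eq:sum}
w(y)+w(z)\leq w(x).
\end{equation}
Define a decreasing sequence of sets, depending on $\gamma$, by $Z_0=R$ and
\[
Z_{d+1}=\{x\in R: x\text{ is anchored, or some $\gamma$-triple $(x;y,z)$ has }y,z\in Z_d\}.
\]

\begin{lemma}\label{lem:finite}
For every large enough integer $D$, the following holds with $\gamma=1/D$, for all $x\in R$ of weight at least $D$.
\begin{enumerate}
\item[(a)] Every complete tree of $\gamma$-triples with root $x$ and depth $D_0$ contains an anchored point.
\item[(b)] Suppose that $x$ is anchored and that $(x;y,z)$ is a $\gamma$-triple with $y,z\in Z_D$. Then this triple is \emph{exact}: $y$ and $z$ are anchored, the points $\hat x,\hat y,\hat z$ lie in the same $V_i$, and $w(\hat x)=w(\hat y)+w(\hat z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $x_D$ for infinitely many $D$. Pass to a subsequence such that the weights $w(x_D)$ form a view $\omega$, and scale each counterexample by $1/w(x_D)$. A limit of $\gamma$-triples is then a $0$-step in $R^\omega$. A limit of endpoints lies in $V^\omega$ exactly when they are eventually anchored.

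If (a) fails infinitely often, a subsequence of the trees converges to a complete derivation of depth $D_0$ with labels in $R^\omega\setminus V^\omega$. This contradicts Lemma~\ref{lem:meet}.

Suppose that (b) fails infinitely often. Membership in $Z_D$ is witnessed by a tree of $\gamma$-triples whose leaves of depth less than $D$ are anchored. Attach such trees below $y_D$ and $z_D$. By a diagonal argument, a subsequence converges node by node. The limit is a derivation with labels in $R^\omega$, root in some $V_i^\omega$, and leaves in $V^\omega$. By Lemma~\ref{lem:closed}, the points $x_D,y_D,z_D$ are eventually anchored in $V_i$, and $(w(\hat y_D)+w(\hat z_D))/w(\hat x_D)\to1$. Up to scaling by $\Lambda_i$, the set $V_i$ contains only finitely many triples whose weights are within a given factor of each other. So this quotient is eventually $1$, a contradiction.
\end{proof}

Lemmas~\ref{lem:meet}--\ref{lem:finite} also hold for left endpoints, with the same $D_0$, $\lambda_i$ and $\Lambda_i$, and with their own sets $W_i$ and $V_i$. In Lemma~\ref{lem:meet} one takes the least element of $C$ above $e^{-2\eps}$. In Step~1 of Lemma~\ref{lem:rigid} one takes $u_j\in(-\eps/N,0)$, and obtains $e^u\leq1-\pi(1-e^{u_h})+2\eps\cdot(\text{share of }F(a))<1$. Points are decreased instead of increased, and \eqref{eq:sum} is reversed.

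Fix $D\geq1/\eps$ large enough for both sides, and put
\[
\gamma=1/D,\qquad\tau=\rho/4,\qquad c=\rho\gamma/20,\qquad c'=c\tau^D,\qquad\sigma=c'\tau^{D_0}.
\]

\begin{lemma}\label{lem:shift}
There is a function $f$ with values in $[-c,c']$, defined on the endpoints of weight at least $D$ and zero on the anchored ones, with the following property. Every $\gamma$-triple $(x;y,z)$ of such endpoints is exact or satisfies
\[
f(x)\;\geq\;\frac{w(y)f(y)+w(z)f(z)}{w(y)+w(z)}+\sigma .
\]
\end{lemma}

\begin{proof}
For an endpoint $x$ that is not anchored, let $h(x)$ be the largest depth of a complete tree of $\gamma$-triples with root $x$ and no anchored point. By Lemma~\ref{lem:finite}(a), $h(x)<D_0$. Put
\[
f(x)=\begin{cases}
0&\text{if $x$ is anchored,}\\
-c\tau^d&\text{if }x\in Z_d\setminus Z_{d+1}\text{ with }d<D,\\
c'(1-\tau^{h(x)+1})&\text{if }x\in Z_D\text{ is not anchored.}
\end{cases}
\]
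In the average, both children have a coefficient of at least $\rho=4\tau$. There are three cases.

If $x\in Z_d\setminus Z_{d+1}$ with $d<D$, then some child is outside $Z_d$, and its value is at most $-c\tau^{d-1}$. The average is at most $-4c\tau^d+c'\leq f(x)-\sigma$.

If $x\in Z_D$ and some child is outside $Z_D$, then the average is at most $-4c'+c'$, whereas $f(x)\geq0$.

Finally, let $x,y,z\in Z_D$. If $x$ is anchored, the triple is exact. Otherwise some child is anchored or has a smaller value of $h$, so its value is at most $c'(1-\tau^{h(x)})$. The average is then at most $c'(1-4\tau^{h(x)+1})\leq f(x)-\sigma$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Assume \textup{(H)}. If there is no accepting $\eta$-run, then a certificate exists for some ruler and some $K$.
\end{theorem}

\begin{proof}
\emph{The ruler.} The weights in $V_i$ have the form $a_j\Lambda_i^k$, for finitely many positive reals $a_j$. Each equality $w(\hat x)=w(\hat y)+w(\hat z)$ in $V_i$ is a homogeneous linear equation in the $a_j$, with coefficients in $\mathbb Q(\Lambda_i)$. Algebraic solutions are dense among the real solutions of this system. Replace the $a_j$ by an algebraic solution within $\sigma/10$, and put the resulting progressions into $G_i$. Do the same for left endpoints. Add further progressions until consecutive marks of each $G_i$ are at most $\sigma/10$ apart.

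\emph{The invariant.} We assign a mark $x^*$ to each right endpoint $x$ of large weight. If $x$ is anchored, $x^*$ is the perturbed weight of $\hat x$. Otherwise it is a mark nearest to $w(x)(1+f(x))$. There is an integer $K_0\geq D$ such that
\begin{equation}\label{eq:star}
\bigl|\,x^*/w(x)-1-f(x)\,\bigr|\leq\sigma/4\qquad\text{whenever }w(x)\geq K_0 .
\end{equation}
For left endpoints, use $1-f(x)$ in place of $1+f(x)$. Let $T^*$ be obtained from $T$ by moving each endpoint $x$ of weight at least $K_0$ to $x^*$. No endpoint moves by more than $2c$. Put $K=3K_0$, and let $X_q$ consist of the cells $A$ with $\{q\}\times A\subseteq T^*$. Condition (C3) is clear. Condition (C1) holds because $T$ contains the $\delta$-neighborhood of $\Reach_0$.

\emph{Condition} (C2). Let $A\in X_p$ and $B\in X_{p'}$ fit the guard of a rule $(q,p,p',J)$. This rule has a $0$-step $(x_0;y_0,z_0)$ with $w(y_0)\in\hull A1$ and $w(z_0)\in\hull B1$. Let $I$ and $I'$ be the components of $T$ whose modified versions contain $A$ and $B$. Choose $y_1\in I$ and $z_1\in I'$ within $3c$ of $y_0$ and $z_0$. They produce a point $x_1\in T$ within $3c$ of $x_0$. Let $I''$ be its component. The interval $A\oplus B$ lies within $\sigma/5$ of $w(x_0)$, and hence within $4c$ of $w(x_1)$. We show that it does not pass the right end of the modified $I''$. The left end is symmetric.

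There is nothing to prove unless $I''$ has a right endpoint $x$ within $6c$ of $x_1$. In that case $I$ has a right endpoint $y$ within $16c/\rho$ of $y_1$. Otherwise we could slide $y_1$ by this distance inside $I$. As $T$ is $6\delta$-closed, $x_1$ would slide continuously inside $T$, by at least $(\rho/2)(16c/\rho)=8c$. Likewise, $I'$ has a right endpoint $z$ within $16c/\rho$ of $z_1$. So $(x;y,z)$ is a $\gamma$-triple whose weights are at least $K_0$. We have $\max A\leq y^*$ and $\max B\leq z^*$.

If the triple is exact, then $y^*$, $z^*$ and $x^*=y^*+z^*$ are marks of the same $G_i$. The $i$th term in the definition of $A\oplus B$ gives $\max(A\oplus B)\leq x^*$.

Otherwise we use \eqref{eq:star}, Lemma~\ref{lem:shift} and \eqref{eq:sum}:
\begin{align*}
\max(A\oplus B)&\leq e^{\sigma/5}(y^*+z^*)\leq e^{\sigma/5}\,w(x)\bigl(1+f(x)-3\sigma/4\bigr)\\
&\leq w(x)\bigl(1+f(x)-\sigma/4\bigr)\leq x^*.\qedhere
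\end{align*}
\end{proof}

\subsection{Termination}

\begin{theorem}[Satisfiability up to any tolerance]\label{thm:main}
There is an algorithm that takes a ratio sentence $\varphi$ and rationals $\Delta\geq1$ and $\eta>0$. It either returns an $\eta$-model of $\varphi$, or reports that $\varphi$ has no $\Delta$-balanced model. Its answers are always correct. Under \textup{(H)}, and hence under Schanuel's conjecture, it terminates on every input.
\end{theorem}

\begin{proof}
We may assume $\eta\leq1$. Run the two searches on the automaton of Lemma~\ref{lem:aut}. The answers are correct by that lemma, Lemma~\ref{lem:check} and Theorem~\ref{thm:sound}. If an accepting $\eta$-run exists, the first search finds it. If none exists, the second search succeeds under (H), by Theorem~\ref{thm:complete} and Lemma~\ref{lem:check}.
\end{proof}

\section{Consequences}\label{sec:app}

\subsection{Optimal Balance}

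For a satisfiable MSO sentence $\varphi$, let $\Delta(\varphi)$ be the infimum of the numbers $\Delta$ such that $\varphi$ has a $\Delta$-balanced model.

\begin{corollary}\label{cor:dense}
Assume \textup{(H)}.
\begin{enumerate}
\item The number $\Delta(\varphi)$ can be computed from $\varphi$ to any precision.
\item For all but countably many reals $\Delta\geq1$, the MSO theory of $\Delta$-balanced trees is decidable with an oracle for approximations of $\Delta$.
\item Every nonempty open interval in $[1,\infty)$ contains a computable $\Delta$ for which this theory is decidable.
\end{enumerate}
\end{corollary}

\begin{proof}
Any model of $\varphi$ gives an upper bound on $\Delta(\varphi)$. A call to Theorem~\ref{thm:main} establishes either $\Delta(\varphi)\geq\Delta$ or $\Delta(\varphi)\leq\Delta e^\eta$. Bisection gives (1).

Suppose that $\Delta$ differs from all the numbers $\Delta(\varphi)$. A satisfiable $\varphi$ then has a $\Delta$-balanced model exactly when $\Delta(\varphi)<\Delta$, and approximations of both numbers settle this. Plain satisfiability is decidable, so (2) follows.

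For (3), enumerate the satisfiable sentences. Using (1), compute nested closed rational intervals inside the given interval, with lengths tending to $0$, such that the $n$th one excludes the $n$th number $\Delta(\varphi)$. Apply the argument for (2) to their common point.
\end{proof}

By Theorem~\ref{thm:undec}, the parameters $\Delta\geq2$ obtained in (3) are transcendental. Under (H), the computable parameters with a decidable theory and those with an undecidable theory are thus both dense in $[2,\infty)$.

\subsection{The Need for Number Theory}

We know of no unconditional algorithm for the problem below. Even the linear independence of $1/\log2$, $1/\log3$ and $1/\log5$ is reported as open in \cite{BKNOVW}.

\begin{proposition}\label{prop:hard}
Suppose that some algorithm with the specification of Theorem~\ref{thm:main} always terminates. Then one can decide, given integers $b_1,\dots,b_m\geq2$ and $n_1,\dots,n_m$, whether $\sum_jn_j/\log b_j=0$.
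\end{proposition}

\begin{proof}
Accepting runs of a ratio automaton are described by a ratio sentence in which the guards occur positively. So the algorithm can distinguish automata with an accepting $0$-run from those with no accepting $\eta$-run.

Assume $m\geq2$. For each $j$ take states $p_{j,1},\dots,p_{j,b_j}$, where $p_{j,b_j}=p_{j,1}$ is a leaf state. Add the rules $(p_{j,l+1},p_{j,l},p_{j,1},[l,l])$ for $1\leq l<b_j$. For every tolerance less than $\log2$, the weights in state $p_{j,1}$ are exactly the powers of $b_j$.

At the root, we join trees of weights $x_j=b_j^{k_j}$ in a comb. The ratios $(x_1+\dots+x_{j-1})/x_j$ of this comb determine, continuously, the number
\[
\chi=\sum_jn_j\frac{\log(x_j/x_1)}{\log b_j}\equiv-k_1\zeta\pmod1,\qquad\text{where }\zeta=\log b_1\sum_j\frac{n_j}{\log b_j}.
\]
Consider the compact set of tuples of ratios for which $1\leq x_j/x_1\leq b_j$ and $\chi\in[1/4,3/4]+\mathbb Z$. Compute finitely many rational boxes that cover it, and a tolerance $\eta<\log2$, such that $\chi$ takes no integer value on the boxes widened by $\eta$. Use each box as the guards of one accepting comb.

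If $\zeta$ is an integer, there is no accepting $\eta$-run. Otherwise some positive multiple of $\zeta$ lies in $[1/4,3/4]+\mathbb Z$, and there is an accepting $0$-run. So we can decide whether $\zeta$ is an integer. If it is, a numerical approximation tells whether it is $0$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Counting over trees}
The logics of B\'arcenas et al.\ \cite{BGLS} and of B\'arcenas and Lavalle \cite{BL} count in deep regions, but compare the result with constants. Presburger tree logics \cite{DLM,SSMH,DL} compare counts with each other, but only among the children of a node. Parikh automata and their logics \cite{KR,HPR} compare a fixed number of global counts. Klaedtke and Rue\ss{} \cite{KR} and Demri and Lugiez \cite{DL} prove undecidability for more liberal comparisons. In these results the formula chooses what is counted and compared. In Theorem~\ref{thm:undec} the formula contains no arithmetic at all.

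\paragraph{Balanced trees}
Habermehl, Iosif and Vojnar \cite{HIV} verify AVL and red-black trees using automata with arithmetic constraints. Their measures are computed from a single child, as heights are, so weights are not covered. Manna, Sipma and Zhang \cite{MSZ} study balanced trees through first-order theories of term algebras. Emptiness is decidable for automata that test sibling subtrees for equality \cite{BT}, for automata with structural constraints on a memory \cite{CJP}, and for automata that compare the heights of siblings \cite{CG}. The last result, due to Creus and Godoy, is the closest to our setting. Theorem~\ref{thm:undec} shows that its consequence for AVL trees has no analogue for weight-balanced trees.

Sets of weights also arise in unary conjunctive grammars, whose emptiness problem is undecidable by a theorem of Je\.z and Okhotin \cite{JO}. These grammars can intersect sets of numbers. Our reduction has only addition and the balance condition.

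\paragraph{Decision up to a tolerance}
The specification of Theorem~\ref{thm:main} follows the $\delta$-decision procedures of Gao, Avigad and Clarke \cite{GAC}, which treat bounded sentences over the reals. Fr\"anzle \cite{Fr} obtains termination for robust hybrid systems by admitting noise in their behavior. Here the trees are unbounded and the additions are exact, so errors cannot be charged to noise at each step. The use of Kronecker's and Sem\"enov's theorems in Lemma~\ref{lem:check}, with Schanuel's conjecture for termination only, comes from Berth\'e et al.\ \cite{BKNOVW}. Lemma~\ref{lem:clock} is a closing lemma in the sense of dynamical systems, and its last part is Doeblin's contraction argument.

\section{Conclusion}\label{sec:concl}

Comparing the weights of siblings at every node makes regular properties undecidable, for every algebraic balance parameter $\Delta\geq2$. Under Schanuel's conjecture, any positive tolerance makes the problem decidable on balanced trees, even for MSO with arbitrary ratio tests. In particular, a regular property that holds for all $\Delta'$-balanced trees can then be verified automatically for each rational $\Delta<\Delta'$.

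Three questions remain. The completeness proof uses compactness and gives no bound on the running time. The algorithm requires ratios to stay in a compact interval, and we do not know whether it extends to arbitrary binary trees. Finally, Proposition~\ref{prop:hard} shows that removing (H) would yield a zero test for sums of reciprocal logarithms, but we do not know whether such a test for algebraic bases would suffice.

\end{document}
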